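# Decentralized Policy Gradient with and without Global Convergence: An Exact Criterion, and Traps in the Mean-Field Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to decentralize reinforcement learning among exchangeable agents is to let each agent run a globally convergent rule and average its policy with its neighbors. We determine exactly when this retains global convergence at a rate independent of the population and the network. On directed or time-varying networks, it does so if and only if the single-agent rule has a smooth, strongly convex Lyapunov function. For gradient descent on fixed undirected networks, it does so if and only if the gradient is aligned with a monotone vector field. Both conditions are strictly stronger than gradient domination.

We then show that the linear quadratic regulator (LQR) can fail more severely. Every controllable single-input plant of order at least five has state coordinates in which strong consensus creates $2^n-2$ spurious local minima on every connected network of $n$ agents. From an open set of stabilizing gains, neither strongly coupled decentralized gradient descent nor the primal-dual method MF-DPGM reaches consensus under the usual descent condition on their steps. The primal-dual flow drives every agent's cost to infinity, although each agent alone would converge to the optimum.

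**Keywords:** Multi-Agent Reinforcement Learning, Decentralized Learning, Gradient Domination, Converse Lyapunov Theorems

## 1. Introduction

Policy gradient solves LQR despite its nonconvexity because the cost is gradient dominated: the optimality gap is at most a constant times the squared gradient norm (Fazel et al., 2018). An exchangeable linear quadratic team of any size reduces to two such problems (Arabneydi and Mahajan, 2016). Liu et al. (2020) combined these facts in MF-DPGM, a method in which agents learn their own gains and reconcile them over a network. Their aim was a globally convergent method for large populations with no central controller.

**Motivation of the question.** This program relies on a general expectation: if identical learners converge separately, they should also converge when pulled toward one another. In Liu et al. (2020), the passage from one agent to many occurs in equation (F.39). That equation identifies the mean squared gradient with the squared mean gradient, which is valid only when all gradients coincide. We ask which property of a learning rule justifies the passage, and whether policy gradient for LQR has it.

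Our contributions are the following. (1) We give necessary and sufficient conditions for network-independent global convergence, for directed and for undirected networks. (2) We show that the two conditions differ and that gradient domination implies neither. (3) We construct LQR traps that exist on every network and persist under arbitrarily strong consensus and under primal-dual correction.

**Related Work.** Global convergence is known for centralized mean-field LQR (Carmona et al., 2019), and for independent learning without averaging in certain linear quadratic games (Plank and Zhang, 2026). Decentralized linear rates under gradient domination assume globally smooth costs and parameters tuned to the spectral gap (Yi et al., 2022; Alghunaim and Yuan, 2022).

Earlier negative results use conflicting tasks (Zeng et al., 2020), local costs that are less smooth than their sum (Hong et al., 2020), or structural constraints on the gain (Feng and Lavaei, 2019). In our examples all agents have the same gradient dominated cost, and the gain is unstructured.

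The sufficiency of a convex Lyapunov function is a familiar use of Jensen's inequality; see Ahmadi and Jungers (2018) for a related setting. For reaction-diffusion equations, Chueh et al. (1977) relate invariant regions to convexity, and Weinberger (1999) shows that equal diffusion can cause blowup. Our contribution in this direction is the converse. It uses the classical link between cycles and monotone fields (Rockafellar, 1970; Galichon and Ghoussoub, 2014).

The LQR construction uses two known geometric facts. Stable polynomials lie in a simplex (Fam and Meditch, 1978), and their set is very thin near a multiple boundary root (Burke and Overton, 2001). We prove the versions we need.

**Notations.** Norms are Euclidean or Frobenius, and $[n]=\{1,\dots,n\}$. Bold symbols stack the agents' variables, so $\|\boldsymbol\theta\|^2=\sum_i\|\theta^i\|^2$. We write $e_j$ for standard basis vectors and $\oint$ for the average over the unit circle.

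## 2. Problem Formulation

In mean-field LQR, agent $i$ has dynamics $x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+\text{noise}$, where $\bar x_t$ is the mean state. Under a common policy $u^i_t=M(x^i_t-\bar x_t)+N\bar x_t$, the discounted team cost splits into a function of $M$ and a function of $N$. After absorbing the discount into the system matrices and the noise into a covariance, each function has the form

$$
C(K)=\sum_{t\ge0}\operatorname{tr}\big[(Q+K^\top RK)F_K^t\,\Sigma\,(F_K^t)^\top\big],\qquad F_K=A+BK. \tag{2.1}
$$

We take $Q,R,\Sigma\succ0$. The cost is finite exactly on the open set $\mathcal K$ of stabilizing gains, and its minimizer is denoted $K^*$. Liu et al. (2020) give each agent a copy of the gain and minimize $\frac1n\sum_iC(K^i)$ subject to agreement along the edges. We use this formulation and, as their analysis does, exact gradients.

A *network* is an array of weights $w_{ij}\ge0$. It is *undirected* if $w_{ij}=w_{ji}$, and *balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. Put

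$$
\deg_i=\sum_{j\ne i}w_{ij},\qquad (\mathcal L\boldsymbol\theta)^i=\sum_jw_{ij}(\theta^i-\theta^j).
$$

A general learning rule is an update direction $G$, such as a gradient or a preconditioned gradient. We place its target at the origin. The decentralized version of the rule is

$$
\dot\theta^i=-\mathcal R^i(\boldsymbol\theta),\qquad \mathcal R^i(\boldsymbol\theta)=G(\theta^i)+(\mathcal L\boldsymbol\theta)^i. \tag{2.2}
$$

**Definition 2.1.** The rule $G$ is *scalable* on a class of networks if there is a time $t_1>0$ such that $\|\boldsymbol\theta(t_1)\|\le\frac12\|\boldsymbol\theta(0)\|$ for every $n$, every network in the class, and every initial condition.

For Lipschitz rules, restricting either class to connected networks changes nothing, by continuity in $w$.

If $G=\nabla f$ and the network is undirected, (2.2) is the gradient flow of the usual penalized objective (Yuan et al., 2016),

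$$
E(\boldsymbol\theta)=\sum_if(\theta^i)+\frac14\sum_{i,j}w_{ij}\|\theta^i-\theta^j\|^2. \tag{2.3}
$$

## 3. The Approach and Algorithms

The residual $\mathcal R$ is affine in the weights. Searching for the worst network at given policies is therefore a convex problem, and its dual variable is a vector field for a single agent.

A map $T$ is *cyclically monotone* if $\sum_{l=1}^k\langle T(x_l),x_l-x_{l+1}\rangle\ge0$ whenever $x_{k+1}=x_1$. It is *monotone* if this holds for $k=2$.

**Lemma 3.1 (Duality).** Let $X\subset\mathbb R^p$, $G:X\to\mathbb R^p$ and $\ell:X\to\mathbb R$ be arbitrary, and let $\alpha>0$. The inequality

$$
\sum_i\ell(\theta^i)\le\alpha\|\mathcal R(\boldsymbol\theta)\|^2 \tag{3.1}
$$

holds for all $n$, all $\boldsymbol\theta\in X^n$ and all undirected (resp. balanced) networks if and only if some monotone (resp. cyclically monotone) $T:X\to\mathbb R^p$ satisfies

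$$
\ell(x)\le\langle T(x),G(x)\rangle-\frac{\|T(x)\|^2}{4\alpha}\qquad\text{for all }x\in X. \tag{3.2}
$$

*Proof.* See Appendix B.1. □

Ordinary gradient domination is (3.2) with $\ell=f-\min f$, $G=\nabla f$ and no restriction on $T$. Monotonicity is exactly the additional requirement that networks impose.

### 3.1 Consensus Policy Gradient Methods

For LQR we study the family

$$
K^i_{k+1}=K^i_k-\eta^i_k\Big[\nabla C(K^i_k)+\sum_{l=0}^k\beta_{k,l}(\mathcal L\mathbf K_l)^i\Big]. \tag{3.3}
$$

Here $\eta_k^i>0$, $\beta_{k,l}\ge0$, and the *coupling* $s_k=\sum_l\beta_{k,l}$ is nondecreasing. The family contains the following methods.

- **Decentralized gradient descent** (DGD; Nedić and Ozdaglar, 2009) has $\beta_{k,k}=s_k$ and no other terms.
- **EXTRA** (Shi et al., 2015), with its standard second mixing matrix, has $\beta_{k,k}=1/\eta$ and $\beta_{k,l}=1/(2\eta)$ for $l<k$.
- **MF-DPGM**, with zero initial multiplier, has $\beta_{k,l}=\mathbf 1_{l\ge1}+\mathbf 1_{l=k}$, so $s_k=k+1$. In the notation of Liu et al. (2020), $w_{ij}=n\sigma_{ij}^2$ and the step size is $1/(n\eta_i^2)$. Subtracting consecutive iterations recovers their update.

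A step $\Delta$ from $K$ with step size $\eta$ is *admissible* if, for all $\tau\in[0,1]$,

$$
K+\tau\Delta\in\mathcal K,\qquad C(K+\tau\Delta)\le C(K)+\tau\langle\nabla C(K),\Delta\rangle+\frac{\tau^2\|\Delta\|^2}{2\eta}. \tag{3.4}
$$

This holds when the step stays in a ball where $\nabla C$ is Lipschitz with constant at most $1/\eta$. Condition 4.1 of Liu et al. (2020) is imposed for that purpose.

### 3.2 Coordinates for the Stabilizing Set

Let $(A,B)$ be controllable, with $d$ states and one input. By pole placement, $K\mapsto p_K(z)=\det(zI-F_K)$ is an affine bijection onto the real monic polynomials of degree $d$. Define gains $v_0,\dots,v_d$ by

$$
p_{v_j}(z)=(z-1)^{d-j}(z+1)^j.
$$

These gains are affinely independent, so every gain has unique coordinates $K=\sum_jc_j(K)v_j$ with $\sum_jc_j(K)=1$.

We call $v_+=v_0$ and $v_-=v_d$ the *tips*. Both lie on the boundary of $\mathcal K$. Put $D=\|v_+-v_-\|$ and $u=(v_+-v_-)/D$.

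## 4. Theoretical Results and Analysis

We first characterize the rules that can be decentralized.

**Theorem 4.1 (Directed and time-varying networks).** Let $G:\mathbb R^p\to\mathbb R^p$ be $L$-Lipschitz with $G(0)=0$. The following are equivalent.

(a) $G$ is scalable on fixed balanced networks.

(b) There is a strongly convex function $V$ with Lipschitz gradient, minimized at $0$, such that $\langle\nabla V(\theta),G(\theta)\rangle\ge\|\theta\|^2$ for all $\theta$.

(c) There are $b,c,\eta_0>0$ such that, for every $n$, every $0<\eta\le\eta_0$ and every sequence of doubly stochastic matrices $W_k$, the iteration

$$
\theta^i_{k+1}=\sum_j(W_k)_{ij}\big(\theta^j_k-\eta G(\theta^j_k)\big)
$$

satisfies $\|\boldsymbol\theta_k\|\le be^{-c\eta k}\|\boldsymbol\theta_0\|$ from every initial condition.

The equivalence remains true if (c) is restricted to symmetric matrices.

**Theorem 4.2 (Fixed undirected networks).** Let $f:\mathbb R^p\to\mathbb R$ have an $L$-Lipschitz gradient and unique minimizer $0$, with $f(0)=0$. The following are equivalent.

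(a) $\nabla f$ is scalable on undirected networks.

(b) There are a monotone map $T$ and a constant $\kappa$ such that $\|T(\theta)\|\le\kappa\|\theta\|$ and $\langle T(\theta),\nabla f(\theta)\rangle\ge\|\theta\|^2$ for all $\theta$.

(c) There is one constant $\alpha$ such that $E\le\alpha\|\nabla E\|^2$ on every undirected network.

*Proof.* See Appendix B.2 for both theorems. □

The condition of Theorem 4.1 implies that of Theorem 4.2, by taking $T=\nabla V$. The latter implies gradient domination, by taking $n=1$. Neither implication reverses.

**Example 4.3.** (i) In polar coordinates, let

$$
f=r^2\big(2+\sin(4\varphi-8\log r)\big),\qquad f(0)=0.
$$

Its gradient is Lipschitz. If $J$ is the counterclockwise quarter turn, then $T(\theta)=\theta+2J\theta$ is monotone and $\langle T,\nabla f\rangle=2f\ge2r^2$. So $\nabla f$ is scalable on undirected networks. However, the four points $\theta^k=J^ke_1$ satisfy $\nabla f(\theta^k)=4(\theta^{k+1}-\theta^k)$. They are stationary on the directed four-cycle with weights $4$.

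(ii) Let $\psi$ be a smooth diffeomorphism of the plane that is the identity outside the discs of radius $1/2$ about $\pm e_1$, and a half turn near each center. Then $f=\frac12\|\psi\|^2$ is gradient dominated, with a Lipschitz gradient and a unique minimizer. Since $\nabla f(\pm e_1)=\mp e_1$, two agents at $\pm e_1$ joined with weight $1/2$ never move.

For globally smooth costs, the methods cited in Section 1 overcome such failures by tuning their parameters to the network. For LQR, stronger consensus can make matters worse. The relevant condition says that the two tips point toward each other.

**Condition 4.4.** The plant is controllable, has one input and $d\ge5$ states, and satisfies

$$
\langle u,v_j-v_+\rangle>0,\qquad\langle u,v_{d-j}-v_-\rangle<0\qquad(j=1,2).
$$

This condition is open in $(A,B)$, and every controllable single-input plant with $d\ge5$ satisfies it in some state basis. Indeed, a change of basis applies an arbitrary invertible linear map to the gains. For any $\epsilon\in(0,1)$ we can therefore arrange, up to translation, that

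$$
v_\pm=\pm\epsilon e_d,\qquad v_j=e_j+e_d\ \ (j=1,2),\qquad v_j=e_j-e_d\ \ (3\le j<d). \tag{4.1}
$$

Call a labeling $\chi:[n]\to\{+,-\}$ *split* if every agent gives at least half of its weighted degree to agents with the opposite label. Every undirected network has a split labeling, since a maximum cut is one.

**Theorem 4.5 (Traps for LQR).** Assume Condition 4.4. There are disjoint closed balls $\mathcal B_\pm$ centered at $v_\pm$ and nonempty open sets $U_\pm\subset\mathcal K\cap\mathcal B_\pm$ such that the following hold for all $Q,R,\Sigma\succ0$.

(a) On every connected undirected network with $n\ge2$, and for all sufficiently large $s$, the function

$$
\sum_iC(K^i)+\frac s4\sum_{i,j}w_{ij}\|K^i-K^j\|^2
$$

has $2^n-2$ distinct local minimizers that are not global. At each of them, every agent's cost tends to infinity as $s\to\infty$.

(b) For every $C_0$ there is an $s_*>0$, independent of $n$ and the network, with the following property. Take an undirected network, a split labeling $\chi$, and a run of (3.3). Suppose that for some $k_0\ge0$ and all $i$,

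$$
K^i_k\in U_{\chi(i)}\ \ (k\le k_0),\qquad C(K^i_{k_0})\le C_0,\qquad s_{k_0}\deg_i\ge s_*.
$$

If all later steps are admissible, then $K^i_k\in\mathcal B_{\chi(i)}$ for all $i$ and $k$.

(c) If, in addition, $s_k\to\infty$ and $\sum_k\eta^i_ks_k=\infty$, then $K^i_k\to v_{\chi(i)}$ and $C(K^i_k)\to\infty$.

*Proof.* See Appendix B.4. □

By (a) and Lemma 3.1, these costs admit no monotone $T$ satisfying (3.2) with $\ell=C-C(K^*)$. Parts (b) and (c) give the following conclusions for specific methods.

**Corollary 4.6.** Assume Condition 4.4. Fix a connected undirected network with $n\ge2$, a split labeling, and initial gains $K_0^i\in U_{\chi(i)}$.

(i) For every sufficiently large constant coupling, DGD with sufficiently small constant steps stays bounded away from consensus.

(ii) There is $\bar\eta>0$ such that every run of MF-DPGM with admissible steps and $\eta^i_k\le\bar\eta$ stays bounded away from consensus. With constant step sizes at most $\bar\eta$, either some step is inadmissible or all costs diverge.

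(iii) For all sufficiently large $s_0$ and every $\beta>0$, the primal-dual flow

$$
\dot K^i=-\nabla C(K^i)-s_0(\mathcal L\mathbf K)^i-\beta\int_0^t(\mathcal L\mathbf K(t'))^i\,dt'
$$

exists for all time, and every agent's cost tends to infinity.

Moreover, the plant and cost can be chosen so that $K^*\in U_-$.

*Proof.* See Appendix B.5. □

By the last statement, agents that are already optimal can be driven to infinite cost. The failure can also arise from a common initial gain in $U_+$, if the agents labeled $-$ train alone until they enter $U_-$ before communication begins.

There is also an obstruction that does not depend on the algorithm.

**Proposition 4.7.** In the coordinates (4.1), there are two stabilizing gains at distance less than $3\epsilon$ with the following property. Any two continuous paths in $\mathcal K$ that start from these gains and meet are, at some time, at least $1/8$ apart.

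*Proof.* See Appendix B.5. □

Thus a method that moves through stabilizing gains may have to increase disagreement by an arbitrarily large factor before it can remove it.

These results require unequal gains when communication begins. They do not rule out convergence from the simultaneous zero initialization of Liu et al. (2020). They also do not cover jumps across the unstable set, such as copying a neighbor's gain.

## 5. Conclusion

Network-independent global convergence is equivalent to a property of a single agent. That property is a convex Lyapunov function for directed or time-varying networks, and a monotone field for gradient descent on fixed undirected networks. Gradient domination supplies neither. In LQR, the shape of the stabilizing set can also defeat strong consensus and primal-dual correction. Global guarantees for the methods studied here must therefore restrict the initial disagreement or the plant.

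## Appendix A. Proof Sketch

**The criterion.** A population that barely moves cannot halve its error in a fixed time. Scalability therefore gives (3.1) with $\ell=\|\cdot\|^2$, and Lemma 3.1 produces a field $T$. In the balanced case, $T$ selects subgradients of a convex function, which we then smooth.

**The traps.** To first order, a stabilizing gain can leave $v_+$ only toward $v_1$ and $v_2$. Under Condition 4.4, both directions lead away from $v_-$, so consensus presses each group into its own tip. The policy gradient is unbounded there and might push the agents out. To exclude this, we construct a flow that preserves $\mathcal K$, leads into the tip, and changes $\log C$ at a bounded rate.

## Appendix B. Detailed Proof of Main Results

### B.1 Proof of Lemma 3.1

Undirected networks are the nonnegative combinations of two-cycles, and balanced networks are the nonnegative combinations of directed cycles; self-loops play no role. Hence $T$ has the required monotonicity exactly when

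$$
\sum_i\langle T(\theta^i),(\mathcal L\boldsymbol\theta)^i\rangle\ge0 \tag{B.1}
$$

for every configuration and every network in the class. Given (3.2), it follows that

$$
\sum_i\ell(\theta^i)\le\sum_i\Big(\langle T(\theta^i),\mathcal R^i\rangle-\frac{\|T(\theta^i)\|^2}{4\alpha}\Big)\le\alpha\|\mathcal R\|^2.
$$

Conversely, assume (3.1) and fix distinct points $x_1,\dots,x_q\in X$. Given a network $w$ on these points and positive integers $m_i$, place $m_i$ agents at $x_i$. Join each copy of $i$ to each copy of $j$ with weight $w_{ij}/(m_im_j)$. The new network is in the same class, so

$$
\sum_im_i\ell(x_i)\le\alpha\sum_im_i\big\|G(x_i)+m_i^{-1}(\mathcal L\mathbf x)^i\big\|^2. \tag{B.2}
$$

Homogeneity in $(m,w)$ and continuity extend (B.2) to all positive real $m_i$.

Let $\mathcal M$ be the cone of monotone (resp. cyclically monotone) maps on these points. Use the inner product $\langle T,T'\rangle_m=\sum_im_i\langle T_i,T_i'\rangle$. As $w$ varies, the vectors $-(m_i^{-1}(\mathcal L\mathbf x)^i)_i$ form a finitely generated cone, which is closed. By (B.1), this cone is the polar $\mathcal M^\circ$.

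Set $\psi_x(t)=\langle t,G(x)\rangle-\|t\|^2/(4\alpha)-\ell(x)$. Moreau's cone decomposition and (B.2) give

$$
\phi(m):=\sup_{T\in\mathcal M}\sum_im_i\psi_{x_i}(T_i)=\alpha\operatorname{dist}_m(G,\mathcal M^\circ)^2-\sum_im_i\ell(x_i)\ge0
$$

for positive $m$. The supremum defines a convex function on the closed probability simplex, finite in its interior. For $m$ on the boundary and $m'$ in the interior,

$$
0\le\phi((1-t)m+tm')\le(1-t)\phi(m)+t\phi(m')\qquad(0<t<1).
$$

Letting $t\downarrow0$ gives $\phi(m)\ge0$.

The sum defining $\phi$ is continuous, linear in $m$ and concave in $T$, and the simplex is compact. The minimax theorem therefore yields

$$
\sup_{T\in\mathcal M}\min_i\psi_{x_i}(T_i)=\min_m\phi(m)\ge0.
$$

The supremum is attained, because the minimum over $i$ tends to $-\infty$ as $\|T\|\to\infty$. So a suitable $T$ exists on every finite subset of $X$.

Finally, each set $\{t:\psi_x(t)\ge0\}$ is nonempty and compact. Each monotonicity constraint is closed and involves finitely many points. Tychonoff's theorem gives a suitable $T$ on all of $X$. □

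### B.2 Proofs of Theorems 4.1 and 4.2

**A common step.** On a balanced network,

$$
\mathcal D(\boldsymbol\theta):=\langle\boldsymbol\theta,\mathcal L\boldsymbol\theta\rangle=\tfrac12\sum_{i,j}w_{ij}\|\theta^i-\theta^j\|^2\ge0.
$$

The distance between two solutions of (2.2) therefore grows by a factor of at most $e^{Lt}$. Comparing a solution with its time shift gives $\|\dot{\boldsymbol\theta}(t)\|\le e^{Lt}\|\mathcal R(\boldsymbol\theta(0))\|$. If $G$ is scalable, then

$$
\tfrac12\|\boldsymbol\theta(0)\|\le\|\boldsymbol\theta(t_1)-\boldsymbol\theta(0)\|\le t_1e^{Lt_1}\|\mathcal R(\boldsymbol\theta(0))\|.
$$

This is (3.1) with $\ell=\|\cdot\|^2$ and $\alpha=4t_1^2e^{2Lt_1}$. Lemma 3.1 supplies a monotone (resp. cyclically monotone) $T$. Since $\ell\ge0$, (3.2) forces $\|T\|\le4\alpha\|G\|$. With $\kappa=4\alpha L$, we obtain

$$
\langle T(x),G(x)\rangle\ge\|x\|^2,\qquad\|T(x)\|\le\kappa\|x\|. \tag{B.3}
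$$

**Theorem 4.1, (a)⇒(b).** We use two facts from Rockafellar (1970, Theorems 24.8 and 25.6):

- A cyclically monotone map on $\mathbb R^p$ is a selection of subgradients of a finite convex function $V_0$.
- Every subgradient of $V_0$ at $x$ lies in the closed convex hull of the limits of gradients at points tending to $x$.

Since $T=\nabla V_0$ wherever $V_0$ is differentiable, (B.3) holds with any $g\in\partial V_0(x)$ in place of $T(x)$. In particular, $0$ minimizes $V_0$.

Let $V_\lambda$ be the Moreau envelope of $V_0$. It is convex, is minimized at $0$, and has a $1/\lambda$-Lipschitz gradient. Writing $g=\nabla V_\lambda(\theta)$, we have $\theta=x+\lambda g$ with $g\in\partial V_0(x)$. Thus

$$
\langle g,G(\theta)\rangle\ge(1-\lambda L\kappa^2)\|x\|^2,\qquad\|\theta\|\le(1+\lambda\kappa)\|x\|.
$$

For small $\lambda$, this gives $\langle\nabla V_\lambda,G\rangle\ge\frac12\|\theta\|^2$. The function $V=4V_\lambda+\|\theta\|^2/(2L)$ satisfies (b).

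**(b)⇒(c).** Normalize $V(0)=0$, and let $V$ be $\mu$-strongly convex with a $\nu$-Lipschitz gradient. For $\eta\le1/(\nu L^2)$,

$$
V(\theta-\eta G(\theta))\le V(\theta)-\tfrac\eta2\|\theta\|^2\le e^{-\eta/\nu}V(\theta).
$$

By Jensen's inequality, doubly stochastic mixing does not increase $\sum_iV(\theta^i)$. Hence $\|\boldsymbol\theta_k\|^2\le(\nu/\mu)e^{-\eta k/\nu}\|\boldsymbol\theta_0\|^2$.

**(c)⇒(a).** For a fixed balanced network and small $\eta$, the matrix $W=I-\eta\mathcal L$ is doubly stochastic. One iteration maps $\boldsymbol\theta$ to $\boldsymbol\theta-\eta\mathcal R(\boldsymbol\theta)+O(\eta^2\|\boldsymbol\theta\|)$. Taking $\eta=t/k$ and $k\to\infty$ gives $\|\boldsymbol\theta(t)\|\le be^{-ct}\|\boldsymbol\theta(0)\|$.

To use only symmetric matrices, add $n$ agents at $0$ and alternate between

$$
\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
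$$

At every step, one half of the population carries the original iteration and the other half is at $0$. □

**Theorem 4.2.** The implication (a)⇒(b) is (B.3).

Assume (b). By (B.1),

$$
\|\boldsymbol\theta\|^2\le\sum_i\langle T(\theta^i),\nabla_iE\rangle\le\kappa\|\boldsymbol\theta\|\,\|\nabla E\|,
$$

so $\|\boldsymbol\theta\|\le\kappa\|\nabla E\|$. Also $\mathcal D\le\langle\nabla E,\boldsymbol\theta\rangle+L\|\boldsymbol\theta\|^2$. Therefore

$$
E\le\tfrac L2\|\boldsymbol\theta\|^2+\tfrac12\mathcal D\le(L\kappa^2+\kappa/2)\|\nabla E\|^2,
$$

which is (c).

Assume (c). The case $n=1$ gives $f\le\alpha\|\nabla f\|^2$. This implies the quadratic growth bound $f(\theta)\ge\|\theta\|^2/(4\alpha)$ (Karimi et al., 2016).

Along the flow, $\frac d{dt}\frac12\|\boldsymbol\theta\|^2\le L\|\boldsymbol\theta\|^2-\mathcal D$. Hence $\|\boldsymbol\theta(t)\|\le e^{Lt}\|\boldsymbol\theta(0)\|$ and $\int_0^1\mathcal D\,dt\le\frac12e^{2L}\|\boldsymbol\theta(0)\|^2$. Since $E$ is nonincreasing,

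$$
E(\boldsymbol\theta(1))\le\int_0^1E\,dt\le(L/2+1/4)e^{2L}\|\boldsymbol\theta(0)\|^2.
$$

For $t\ge1$ we then have $\|\boldsymbol\theta(t)\|^2\le4\alpha e^{-(t-1)/\alpha}E(\boldsymbol\theta(1))$. No constant depends on the network, which proves (a). □

### B.3 Main Lemmas for the Geometry of LQR

**Lemma B.1 (The tips are thin).** For $K\in\mathcal K$, all $c_j$ are nonnegative, and

$$
\sum_{j\ge3}c_j\le(1-c_0)^2,\qquad\sum_{j\le d-3}c_j\le(1-c_d)^2.
$$

In particular, $\overline{\mathcal K}$ is compact.

*Proof.* Since $z-\lambda=\frac{1+\lambda}2(z-1)+\frac{1-\lambda}2(z+1)$, we have

$$
\sum_jc_jx^j=\prod_\lambda\Big(\frac{1+\lambda}2+\frac{1-\lambda}2x\Big), \tag{B.4}
$$

where $\lambda$ runs over the roots of $p_K$. A real root gives a factor with positive coefficients. So does a conjugate pair, whose product is

$$
\tfrac14|1+\lambda|^2+\tfrac12(1-|\lambda|^2)x+\tfrac14|1-\lambda|^2x^2.
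$$

Every factor equals $1$ at $x=1$. Thus $(c_j)$ is the law of a sum $Y$ of independent variables with values in $\{0,1,2\}$.

The event $Y\ge3$ requires two nonzero summands. Conditioning on the index of the first gives $\Pr(Y\ge3)\le\Pr(Y\ge1)^2$. The same argument applies to $d-Y$. □

Define the vector field

$$
\xi(K)=\sum_j(j-\bar\jmath)\,c_jv_j,\qquad\bar\jmath=\sum_jjc_j.
$$

**Lemma B.2 (The cost near the boundary).**

(i) There is a constant $M_0$ such that $|\langle\nabla C,\xi\rangle|\le M_0C$ on $\mathcal K$.

(ii) $C\to\infty$ at the boundary of $\mathcal K$, and $\|\nabla C\|/C\to\infty$ as $C\to\infty$.

*Proof.* Put

$$
P_K(z)=\begin{pmatrix}Q^{1/2}\\R^{1/2}K\end{pmatrix}\operatorname{adj}(zI-F_K)\,\Sigma^{1/2},\qquad H(z)=\frac{P_K(z)}{p_K(z)}=\sum_{t\ge0}H_tz^{-t-1}.
$$

By Parseval's identity,

$$
C(K)=\sum_t\|H_t\|^2=\oint\frac{\|P_K(z)\|^2}{|p_K(z)|^2}.
$$

Controllability with one input gives $\operatorname{rank}(zI-F_K)\ge d-1$, so the adjugate never vanishes. By compactness, $\|P_K(z)\|$ is bounded below by a positive constant on $\overline{\mathcal K}\times\{|z|=1\}$.

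(i) Define $K_\tau$ by $c_j(K_\tau)=e^{j\tau}c_j(K)/Z_\tau$, where $Z_\tau=\sum_je^{j\tau}c_j(K)$. Its velocity at $\tau=0$ is $\xi(K)$.

By (B.4), this flow multiplies each number $(1-\lambda)/(1+\lambda)$ by $e^\tau$. Such a number has positive real part exactly when $|\lambda|<1$, so the flow preserves $\mathcal K$. Direct substitution gives

$$
p_{K_\tau}(z)=\frac{J_\tau(z)^d}{Z_\tau}\,p_K(\zeta),\qquad J_\tau(z)=\frac{e^\tau(z+1)-(z-1)}2,\qquad\zeta=\frac{z+\tanh(\tau/2)}{1+z\tanh(\tau/2)}.
$$

The map $z\mapsto\zeta$ is a diffeomorphism of the unit circle, and $J_\tau$ does not vanish there. Changing variables,

$$
C(K_\tau)=\oint\frac{\Lambda(\tau,K,\zeta)}{|p_K(\zeta)|^2},\qquad\Lambda=\frac{\|P_{K_\tau}(z)\|^2Z_\tau^2}{|J_\tau(z)|^{2d}}\Big|\frac{dz}{d\zeta}\Big|.
$$

At $\tau=0$, the function $\Lambda=\|P_K(\zeta)\|^2$ is bounded below. The derivative $\partial_\tau\Lambda$ is continuous on the compact set $\overline{\mathcal K}\times\{|\zeta|=1\}$. Hence $|\partial_\tau\Lambda|\le M_0\Lambda$ at $\tau=0$, and differentiating the integral proves (i).

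(ii) If $\varrho$ is the spectral radius of $F_K$, then $C(K)\ge\lambda_{\min}(Q)\lambda_{\min}(\Sigma)/(1-\varrho^2)$. This proves the first claim.

For the second, move $K$ so that its polynomial is $e^{d\tau}p_K(e^{-\tau}z)$. Use dots for $\tau$-derivatives at $0$ and primes for $z$-derivatives. The velocity $\dot K$ is affine in $K$, so it is bounded on $\mathcal K$. Since $\dot p=d\,p-zp'$,

$$
\dot H=-zH'+\frac{\dot P-d\,P+zP'}{p}.
$$

The last numerator is bounded on $\overline{\mathcal K}\times\{|z|=1\}$, hence at most a constant times $\|P_K(z)\|$. Parseval's identity gives constants $M_1,M_2$ such that

$$
M_1\|\nabla C\|\ge\dot C\ge2\sum_t(t+1)\|H_t\|^2-M_2C.
$$

For each integer $q$, the sum $\sum_{t<q}\|H_t\|^2$ is a polynomial in $K$, so it is bounded on $\mathcal K$ by some $b_q$. Therefore $M_1\|\nabla C\|\ge2q(C-b_q)-M_2C$. Divide by $C$, let $C\to\infty$, and then let $q\to\infty$. □

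For $\rho>0$, define

$$
h_\pm(K)=\pm\langle u,K-v_\pm\rangle,\qquad\Psi^\pm_\rho(K)=\frac{C(K)}\rho+h_\pm(K).
$$

**Lemma B.3 (Near-critical points lie deep in the tip).** Assume Condition 4.4. There are $a\in(0,1]$ and $r\in(0,aD/12]$, depending only on the differences of the $v_j$, with the following properties. Let $\mathcal B_\pm$ be the closed ball of radius $r$ about $v_\pm$.

(i) $h_\pm(K)\ge a\|K-v_\pm\|$ on $\overline{\mathcal K}\cap\mathcal B_\pm$.

(ii) For every $y>0$ there is $\bar\rho(y)>0$ such that, for $\rho\ge\bar\rho(y)$ and $K\in\mathcal K\cap\mathcal B_\pm$,

$$
\Psi^\pm_\rho(K)\ge y\quad\Longrightarrow\quad\|\nabla\Psi_\rho^\pm(K)\|\ge a/2.
$$

*Proof.* We treat $v_+$. For $v_-$, replace $j$, $u$ and $\xi$ by $d-j$, $-u$ and $-\xi$.

Let $\delta=1-c_0$, which tends to $0$ as $K\to v_+$. Lemma B.1 and the bound $\bar\jmath\le d\delta$ give $c_1+c_2=\delta+O(\delta^2)$ and

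$$
K-v_+=c_1(v_1-v_+)+c_2(v_2-v_+)+O(\delta^2),
$$

$$
\xi=c_1(v_1-v_+)+2c_2(v_2-v_+)+O(\delta^2).
$$

Here $c_1,c_2\ge0$, and both $v_1-v_+$ and $v_2-v_+$ have positive inner product with $u$. Choosing $a$ and then $r$ small enough gives, on $\overline{\mathcal K}\cap\mathcal B_+$,

$$
h_+\ge a\|K-v_+\|,\qquad\langle u,\xi\rangle\ge a\|\xi\|,\qquad\langle u,\xi\rangle\ge h_+/2.
$$

This proves (i).

By Lemma B.2(ii), the quantity $\omega(\rho)=\sup\{C(K)/\rho:K\in\mathcal K,\ \|\nabla C(K)\|\le2\rho\}$ tends to $0$ as $\rho\to\infty$. Suppose $\|\nabla\Psi^+_\rho(K)\|<a/2$. Then $\|\nabla C(K)\|\le2\rho$, and Lemma B.2(i) gives

$$
\tfrac12\langle u,\xi\rangle\ge\tfrac a2\|\xi\|\ge\langle\nabla\Psi_\rho^+,\xi\rangle\ge\langle u,\xi\rangle-M_0\omega(\rho).
$$

Hence $h_+\le4M_0\omega(\rho)$ and $\Psi_\rho^+\le(1+4M_0)\omega(\rho)$. This is less than $y$ for all large $\rho$, which proves (ii). □

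### B.4 Proof of Theorem 4.5

Use the balls of Lemma B.3, and set

$$
y_0=ar/8,\qquad U_\pm=\{K\in\mathcal K:\|K-v_\pm\|<y_0\}.
$$

These sets are nonempty, because the stable polynomials $(z-\lambda)^d$ approach $p_{v_\pm}$ as $\lambda\to\pm1$.

**Part (a).** Fix a nonconstant labeling $\chi$, and let $\Pi=\prod_i(\overline{\mathcal K}\cap\mathcal B_{\chi(i)})$. If $\chi(i)=+$ and $\chi(j)=-$, then on $\Pi$,

$$
\|K^i-K^j\|\ge\langle u,K^i-K^j\rangle=D+h_+(K^i)+h_-(K^j)\ge D.
$$

Equality forces both gains to be at their tips. An edge between equal labels contributes zero to $\mathcal D$ exactly when its endpoints agree. By connectivity, $(v_{\chi(i)})_i$ is the unique minimizer of $\mathcal D$ on $\Pi$.

Since $C$ blows up at the boundary of $\mathcal K$, the function $s^{-1}\sum_iC(K^i)+\frac12\mathcal D(\mathbf K)$ attains a minimum on $\Pi\cap\mathcal K^n$. The tip configuration is a limit of points of this set, and $C\ge0$. Every limit point of these minimizers as $s\to\infty$ therefore minimizes $\mathcal D$ on $\Pi$.

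So the minimizers converge to the tip configuration. For large $s$ they lie in the interiors of the balls and are local minimizers on $\mathcal K^n$. All their costs diverge, so they are not global. The $2^n-2$ labelings give disjoint sets $\Pi$.

**Part (b).** Set $s_*=(2/D)\max\{\bar\rho(y_0),C_0/y_0\}$. Let $\deg_i^\times\ge\deg_i/2$ be the weight from $i$ to the opposite label, and define

$$
\rho^i_k=s_k\deg_i^\times D,\qquad\Phi^i_k=\Psi^{\chi(i)}_{\rho^i_k}(K^i_k).
$$

We prove by induction on $k\ge k_0$ that all iterates up to time $k$ lie in their balls and that $\Phi^i_k\le2y_0$ for all $i$. The hypotheses give this at $k_0$.

Assume it at time $k$, and consider an agent labeled $+$; the other case is symmetric. For $l\le k$,

$$
\big\|(\mathcal L\mathbf K_l)^i-\deg_i^\times Du\big\|\le2r\deg_i\le\tfrac a3\deg_i^\times D.
$$

Write $K,\eta,\rho$ for the agent's current quantities, and $\Psi=\Psi_\rho^+$. Since $\beta_{k,l}\ge0$, its step has the form

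$$
\Delta=-\eta\rho\big(\nabla\Psi(K)+\varepsilon\big),\qquad\|\varepsilon\|\le a/3. \tag{B.5}
$$

Because $h_+$ is affine, admissibility gives, for $\tau\in[0,1]$,

$$
\Psi(K+\tau\Delta)\le\Psi(K)+\tau\langle\nabla\Psi(K),\Delta\rangle+\frac{\tau^2\|\Delta\|^2}{2\eta\rho}\le\Psi(K)+\frac a3\|\tau\Delta\|. \tag{B.6}
$$

While $K+\tau\Delta\in\mathcal B_+$, Lemma B.3(i) gives $a\|\tau\Delta\|\le\Psi(K)+\Psi(K+\tau\Delta)$. Combining this with (B.6),

$$
\Psi(K+\tau\Delta)\le2\Psi(K)\le ar/2.
$$

The point is then within $r/2$ of $v_+$, so the segment cannot leave $\mathcal B_+$. Increasing $\rho$ only lowers $\Psi_\rho^+$. We conclude that

$$
K^i_{k+1}\in\mathcal B_+,\qquad\Phi^i_{k+1}\le2\Phi^i_k. \tag{B.7}
$$

At $\tau=1$, the middle expression of (B.6) equals $\Psi(K)-\frac{\eta\rho}2(\|\nabla\Psi(K)\|^2-\|\varepsilon\|^2)$. Lemma B.3(ii) therefore gives, for every $y>0$,

$$
\Phi^i_k\ge y\ \text{ and }\ \rho^i_k\ge\bar\rho(y)\quad\Longrightarrow\quad\Phi^i_{k+1}\le\Phi^i_k-\frac{a^2}{15}\eta^i_k\rho^i_k. \tag{B.8}
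$$

If $\Phi^i_k<y_0$, use (B.7). Otherwise use (B.8) with $y=y_0$. In both cases $\Phi^i_{k+1}\le2y_0$, which completes the induction.

**Part (c).** Fix $y>0$. Eventually $\rho^i_k\ge\bar\rho(y)$. Since $\sum_k\eta^i_k\rho^i_k=\infty$, (B.8) forces $\Phi^i_k<y$ at some later time. From then on, (B.7) and (B.8) keep $\Phi^i_k\le2y$.

Hence $\Phi^i_k\to0$. Lemma B.3(i) gives $K^i_k\to v_{\chi(i)}$, and Lemma B.2(ii) gives $C(K^i_k)\to\infty$. □

### B.5 Proofs of Corollary 4.6 and Proposition 4.7

**Corollary 4.6.** Let $C_0=1+\max_iC(K^i_0)$.

(i) Take a constant coupling $s$ with $s\min_i\deg_i\ge s_*$. The induction in part (b) keeps $C(K^i_k)\le2y_0\rho^i$, where $\rho^i$ is now constant. This bound defines a compact subset of $\mathcal K$, and the bracket in (3.3) is bounded there. Every sufficiently small constant step is therefore admissible at each stage of the induction.

(ii) Choose $k_0$ with $(k_0+1)\min_i\deg_i\ge s_*$. If $\bar\eta$ is small enough, the iterates up to time $k_0$ remain in $U_{\chi(i)}$ with cost at most $C_0$. Theorem 4.5(b) and (c) now apply.

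(iii) Suppose $s_0\min_i\deg_i\ge s_*$. Put $\rho^i(t)=(s_0+\beta t)\deg_i^\times D$ and $\Phi^i=\Psi^{\chi(i)}_{\rho^i}(K^i)$. As long as all agents have stayed in their balls, the computation of (B.5) gives $\dot K^i=-\rho^i(\nabla\Psi+\varepsilon)$ with $\|\varepsilon\|\le a/3$. Whenever $\Phi^i\ge y$ and $\rho^i\ge\bar\rho(y)$, it follows that

$$
\dot\Phi^i\le-\rho^i\|\nabla\Psi\|\big(\|\nabla\Psi\|-a/3\big)\le-a^2\rho^i/12.
$$

Taking $y=y_0$ shows that $\Phi^i\le2y_0$ persists, so no agent leaves its ball. The bound $C(K^i)\le2y_0\rho^i(t)$ gives existence for all time. Taking $y$ arbitrarily small gives $\Phi^i\to0$, so all costs diverge.

For the last statement, pick $K_1\in U_-$ and replace $A$ by $A+BK_1$. This translates $\mathcal K$, the $v_j$ and $U_\pm$, so Condition 4.4 still holds and now $0\in U_-$. Take $Q=qI$, $R=1$ and $\Sigma=I$. Then $\|K^*\|^2\le C(K^*)\le C(0)=O(q)$. The open set $U_-$ does not depend on the cost, so $K^*\in U_-$ for small $q$. □

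**Proposition 4.7.** Translate so that (4.1) holds exactly; distances are unchanged. The last coordinate of a gain $K$ is then

$$
\epsilon(c_0-c_d)+c_1+c_2-\sum_{j=3}^{d-1}c_j.
$$

For stabilizing $K$ and $K'$, put $\delta=1-c_0(K)$ and $\delta'=1-c_d(K')$. By Lemma B.1, the last coordinate of $K$ is at least $\delta-2\delta^2$, and that of $K'$ is at most $-\delta'+2\delta'^2$. So whenever $\delta,\delta'\le1/4$,

$$
\|K-K'\|\ge(\delta+\delta')/2.
$$

Start the paths close enough to $v_+$ and $v_-$ that their distance is less than $3\epsilon$ and $\delta,\delta'<1/4$. No stabilizing gain has both $c_0\ge3/4$ and $c_d\ge3/4$. Hence $\max(\delta,\delta')$ reaches $1/4$ before the paths meet. At the first such time, their distance is at least $1/8$. □
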